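# Which Approximate Compositions Have Finite Bisimilar Abstractions? A Generic Converse and Two Classes of Unstable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an approximate composition, each component reads its neighbours with an error bounded by a prescribed slack. This paper asks for which slacks the composed network has finite approximately bisimilar abstractions of every precision. Bisimilarity means approximate simulation in both directions, with finitely many external inputs that are matched exactly.

We first prove a converse theorem that needs no gain condition. If the components have finite abstractions of every precision, then for almost every slack, composing them achieves in the limit at most twice the best error of any finite abstraction of the network. The factor two is sharp.

We then show that slack can replace stability of the network. Consider smooth networks of contracting components that are locally incrementally stable both on and away from an invariant repelling set, such as a bistable latch. They have finite abstractions of every precision for each small positive uniform slack, but not for zero slack. Finally, for a class of saturated linear networks with one unstable mode, small inputs and small slack, we identify the bad uniform slacks with a self-similar set, up to countably many exceptions. This set has measure zero once the unstable eigenvalue exceeds an explicit threshold.

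**Keywords:** Symbolic control, Approximate composition, Converse theorems, Multistability

## 1. Introduction

Symbolic control replaces a dynamical system by a finite one, on which verification and synthesis can be automated (Tabuada, 2009). If the finite system approximately simulates the original, the conclusions drawn from it are sound. If the simulation also holds in the opposite direction, they are conservative only up to a known precision (Girard and Pappas, 2007). Two-sided abstractions of nonlinear systems are usually obtained from incremental stability (Pola et al., 2008).

For networks, one would like to assemble such an abstraction from abstractions of the components. Tazaki and Imura (2008) did so for linear components. Pola et al. (2016) and Mallik et al. (2019) treated incrementally stable nonlinear components under small-gain or weak-coupling conditions. Saoud et al. (2021) introduced the approximate composition $S_M$, a relative of the approximate synchronization of Julius et al. (2009), in which component $i$ reads its neighbours with an error of at most $\mu_i$. We call $M=(\mu_1,\dots,\mu_N)$ the *slack*. Sadek et al. (2023) made this framework two-sided. Their key step is to bound the distance between $S_M$ and $S_{\bar M}$ by any $\varepsilon$ such that

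$$\beta_i(\varepsilon,1)+\gamma_i^{int}(\varepsilon+\bar\mu_i-\mu_i)\le\varepsilon\quad\text{for all } i,\tag{1}$$

where $\beta_i,\gamma_i^{int}$ describe the incremental input-to-state stability ($\delta$-ISS) of component $i$. The stochastic extension of Saharsh et al. (2026) uses the same inequality.

However, (1) is a small-gain condition. It is only sufficient, and it excludes every network with a saddle. Without stability, one can construct one-sided abstractions (Zamani et al., 2012), or a finite system lying between the given system and a more strongly perturbed one (Liu, 2017). The latter construction does not say whether these two systems are close. Saoud et al. (2026) point out this gap, and for monotone systems they construct pairs of abstractions suited to lower-closed specifications. For linear systems with finite input alphabets, Fan and Tarraf (2015) find that instability obstructs regular finite exact bisimulations.

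This paper treats the slack as a parameter of the network. We ask *for which $M$ the system $S_M$ has precise finite abstractions at all, and whether composition finds them*. As in Sadek et al. (2023), two systems are called bisimilar when each approximately simulates the other. External inputs are finite and matched exactly. We obtain three results.

1. For almost every $M$, continuity of $S_M$ under an increase of slack is necessary for finite abstractions of every precision to exist. When the components have such abstractions, it is also sufficient, and composition loses at most a factor two against any other method (Theorem 1).
2. For smooth networks of contracting components with a repelling separatrix, in the sense of Assumption 2, composition gives abstractions of every precision at each small positive uniform slack. At zero slack no method does (Theorem 2). This covers convergent autonomous networks with hyperbolic equilibria and no connections into saddles, under a nondegeneracy condition.
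3. For a class of saturated linear networks with one unstable mode, small inputs and small slack, the answer is governed by a self-similar set (Theorem 3). In a five-cell example, almost no small slack is good when the loop gain lies in $[5/4,3]$, and almost every small slack is good when it lies in $(3,5)$.

The second and third results give two-sided abstractions of $S_M$ itself, over an infinite horizon, for networks that are not incrementally stable.

## 2. Preliminaries and problem statement

**Notations:** We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $\operatorname{dist}$ for the associated distance to a set, with $\operatorname{dist}(x,\emptyset)=\infty$. The all-ones vector is $\mathbf 1$, and $M+t$ stands for $M+t\mathbf 1$. Vector inequalities are entrywise. The map $\operatorname{sat}$ projects each coordinate onto $[-1,1]$.

### 2.1 Transition systems

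**Definition 1.** A transition system $S=(X,X^0,U,V,\Delta,H)$ consists of states $X$, initial states $X^0\subseteq X$, a finite set $U$ of external inputs, internal inputs $V\subseteq\mathbb R^q$, transitions $\Delta\subseteq X\times U\times V\times X$, and an output map $H:X\to\mathbb R^n$.

The system is *finite* if $X$ and $V$ are finite. It is *closed* if it has no internal input, in which case $V$ is omitted. A *trajectory* is a sequence of consecutive transitions starting in $X^0$.

### 2.2 Approximate bisimulation

**Definition 2.** Let $S,S'$ have the same external inputs. We write $S\preccurlyeq^{\varepsilon,\nu}S'$ if there is a relation $\mathcal R\subseteq X\times X'$ such that:

- (i) every $x\in X^0$ is related to some $y\in X'^0$;
- (ii) $\|H(x)-H'(y)\|\le\varepsilon$ for $(x,y)\in\mathcal R$;
- (iii) if $(x,y)\in\mathcal R$ and $x^+\in\Delta(x,u,v)$, then there are $\tilde v\in V'$ with $\|v-\tilde v\|\le\nu$ and $y^+\in\Delta'(y,u,\tilde v)$ with $(x^+,y^+)\in\mathcal R$.

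We write $S\approx^{\varepsilon,\nu}S'$ if $S\preccurlyeq^{\varepsilon,\nu}S'$ and $S'\preccurlyeq^{\varepsilon,\nu}S$. The two relations may differ.

For closed systems we drop $\nu$ and set $\mathbf d(S,S')=\inf\{\varepsilon:S\approx^\varepsilon S'\}$. Precisions add when relations are composed. If every external input is enabled at every state, (iii) is also the transition condition of alternating simulation with identical inputs, so controllers can be transferred along $\mathcal R$.

We use the following facts for upper and lower bounds, respectively.

**Proposition 1.** Let $S,S',T$ be closed systems.

- (a) Suppose that a causal rule assigns to each trajectory of $S$ a trajectory of $S'$ with the same inputs and with outputs within $\varepsilon$. Here causal means that the state chosen at time $k$ depends only on the given trajectory up to time $k$. Then $S\preccurlyeq^\varepsilon S'$.
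- (b) If $S\approx^\varepsilon T$ and $T$ is finite, there is a finite set $Y\subseteq X^0$ with the following property. For each $x\in X^0$ there is $y\in Y$ such that every trajectory of $S$ from $x$ is matched within $2\varepsilon$ by a trajectory of $S$ from $y$ with the same inputs.

*Proof.* See Appendix A.1. $\square$

### 2.3 Approximate composition

Consider components $S_1,\dots,S_N$, and let $\mathcal N(i)$ be the set of components read by $S_i$. A subscript $\mathcal N(i)$ selects the corresponding blocks of a vector.

**Definition 3** (Saoud et al., 2021). For $M\in[0,\infty)^N$, the closed system $S_M$ has the product states, initial states, external inputs and outputs. It has a transition from $x$ to $x^+$ under $u$ if, for each $i$, there is $v_i\in V_i$ with

$$\|v_i-H(x)_{\mathcal N(i)}\|\le\mu_i,\qquad x_i^+\in\Delta_i(x_i,u_i,v_i).$$

The composition of components $\hat S_i$ over the same graph is denoted by $\hat S_M$. The first two assertions below are due to Saoud et al. (2021).

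**Proposition 2.** If $M\le M'$, then $S_M\preccurlyeq^0S_{M'}$. If $S_i\preccurlyeq^{\eta,\eta}\hat S_i$ for all $i$, then $S_M\preccurlyeq^\eta\hat S_{M+2\eta}$. Consequently, if $S_i\approx^{\eta,\eta}\hat S_i$ for all $i$, then

$$\mathbf d(S_M,\hat S_{M+2\eta})\le\eta+\mathbf d(S_{M+4\eta},S_M).\tag{2}$$

*Proof.* See Appendix A.2. $\square$

### 2.4 Problem statement

We study the two quantities

$$\alpha(M)=\inf_{T\text{ finite}}\mathbf d(S_M,T),\qquad \omega(M)=\lim_{t\downarrow0}\mathbf d(S_{M+t},S_M).$$

The first is the best precision of any finite abstraction, however it is built. The second is the conservatism that remains after an arbitrarily small increase of slack. The limit exists by monotonicity. The problem is to compare $\alpha$ with $\omega$ and to determine where they vanish.

We call $M$ *regular* if $\mathbf d(S_{M+t},S_M)=O(t)$ as $t\downarrow0$.

## 3. Abstractions of incrementally stable components

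Theorem 1 concerns arbitrary transition systems. The other results concern components of the form

$$x_i^+=f_i(x_i,u_i,v_i),\qquad f_i:X_i\times U_i\times V_i\to X_i.$$

Here $X_i=X_i^0\subset\mathbb R^{n_i}$ is a compact box with nonempty interior, the output is the state, and $V_i$ is the closed unit neighbourhood of $\prod_{j\in\mathcal N(i)}X_j$. We put $X=\prod_iX_i$ and $n=\sum_in_i$, and we consider slacks with $\|M\|<1$. The vectors $w_i=v_i-x_{\mathcal N(i)}$ are the *reading errors*.

**Assumption 1.** There are $L^x<1$ and $L^v\ge0$ such that, for all $i$ and all arguments,

$$\|f_i(x,u,v)-f_i(y,u,\tilde v)\|\le L^x\|x-y\|+L^v\|v-\tilde v\|.$$

This is the standard Lipschitz criterion for $\delta$-ISS of a component. The gain $L^v$ is unrestricted.

**Proposition 3.** Under Assumption 1, each $S_i$ has, for every $\eta>0$, a finite abstraction $\hat S_i^\eta\approx^{\eta,\eta}S_i$, with $O(\eta^{-n_i})$ states as $\eta\to0$. If $M$ is regular, then $\mathbf d(S_M,\hat S^\eta_{M+2\eta})=O(\eta)$.

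*Proof.* See Appendix A.3. $\square$

At a regular slack, composition therefore reaches precision $\varepsilon$ with $O(\varepsilon^{-n})$ states. The constant depends on $M$. The exponent is optimal, because the $\varepsilon$-balls around the outputs of any such abstraction must cover $X$.

## 4. Compositional bisimilar abstractions without a gain condition

### 4.1 A generic converse theorem

**Theorem 1.** Let $S_1,\dots,S_N$ be arbitrary transition systems as in Definition 1. There is a meagre, Lebesgue-null set $\mathcal E\subset[0,\infty)^N$, which meets each line parallel to $\mathbf 1$ in at most countably many points, such that

$$\omega(M)\le2\alpha(M)\qquad\text{for all }M\notin\mathcal E.$$

Suppose moreover that finite systems $\hat S_i^\eta\approx^{\eta,\eta}S_i$ are given for all $i$ and all $\eta>0$. Then, for $M\notin\mathcal E$,

$$\alpha(M)\le\limsup_{\eta\downarrow0}\mathbf d(S_M,\hat S^\eta_{M+2\eta})\le\omega(M)\le2\alpha(M).\tag{3}$$

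In particular, for such $M$ the following are equivalent:

- $S_M$ has finite abstractions of every precision;
- $\omega(M)=0$;
- the composed abstractions $\hat S^\eta_{M+2\eta}$ converge to $S_M$ in $\mathbf d$.

*Proof.* Up to renaming states, there are countably many finite closed systems $T$ with external inputs $\prod_iU_i$ and rational outputs. For each such $T$ and each rational $\varepsilon>0$, let

$$D(T,\varepsilon)=\{M\in[0,\infty)^N:S_M\preccurlyeq^\varepsilon T\}.$$

By Proposition 2, this set is closed downward. Hence, if $M+t$ lies in its closure for some $t>0$, then $M$ lies in its interior relative to the orthant. Its relative boundary thus meets each line parallel to $\mathbf 1$ at most once. The boundary is closed, so it is nowhere dense, and it is null by Fubini's theorem. Let $\mathcal E$ be the union of these countably many boundaries.

Take $M\notin\mathcal E$ with $\alpha(M)<\infty$, and a rational $\varepsilon>\alpha(M)$. Perturbing the outputs of a nearly optimal abstraction gives a system $T$ in the countable family with $S_M\approx^\varepsilon T$. The point $M$ belongs to $D(T,\varepsilon)$ and not to its boundary. Therefore, for some $t>0$,

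$$S_{M+t}\preccurlyeq^\varepsilon T\preccurlyeq^\varepsilon S_M\preccurlyeq^0S_{M+t}.$$

This gives $\omega(M)\le2\varepsilon$, and we let $\varepsilon\downarrow\alpha(M)$. The first inequality in (3) holds because the composed abstractions are finite. The second follows from (2). $\square$

**Remark 1.** The middle inequality in (3) can be an equality. If the $\hat S_i^\eta$ are in fact $(\eta/2,\eta/2)$-abstractions, then $S_{M+\eta}\preccurlyeq^{\eta/2}\hat S^\eta_{M+2\eta}$, so the error is at least $\omega(M)-\eta/2$. Proposition 5 below shows that the factor two is also attained, at almost every point of an interval of slacks.

**Remark 2.** The exceptional set cannot be removed. Take one component $x^+=\operatorname{sat}(v+1)$ that reads its own state, with $X=X^0=[-1,1]$ and $V=\mathbb R$. At slack $1$, the successors of $x$ form the interval $[x,1]$, and rounding down to a grid shows that $\alpha(1)=0$. At any larger slack the state can travel from $1$ to $-1$. No nondecreasing trajectory follows it with error below $1$, so $\omega(1)\ge1$.

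Monotonicity in a parameter is a familiar source of results with countably many exceptions. A close precedent is the dependence of control sets on the control range (Colonius and Kliemann, 2000). Here the countable family is the family of all possible abstractions.

### 4.2 Multistable nonlinear networks

For a finite input word $\mathbf u$ and reading errors $\mathbf w$, let $\Phi_{\mathbf u}(x,\mathbf w)$ be the state reached from $x$. The maps $G_{\mathbf u}=\Phi_{\mathbf u}(\cdot,0)$ describe the exact composition.

**Assumption 2.** The maps $f_i$ have Lipschitz derivatives with respect to $(x_i,v_i)$. There are a compact set $\Gamma\subseteq X$ with $G_u(\Gamma)\subseteq\Gamma$ for every input $u$, an integer $m\ge1$ and a number $r>0$ such that, for every word $\mathbf u$ of length $m$:

- (a) $\operatorname{dist}(G_{\mathbf u}(x),\Gamma)\ge2\min\{\operatorname{dist}(x,\Gamma),r\}$ for all $x\in X$;
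- (b) $\|G_{\mathbf u}(x)-G_{\mathbf u}(y)\|\le\frac12\|x-y\|$ whenever $\|x-y\|\le r/2$ and either $x,y\in\Gamma$ or $\operatorname{dist}(x,\Gamma)\ge r$.

The set $\Gamma$ plays the role of a separatrix between basins of attraction. Smooth contracting networks satisfy the assumption with $\Gamma=\emptyset$. The next proposition provides multistable examples.

**Proposition 4.** Consider a network without external inputs whose maps $f_i$ have Lipschitz derivatives. Let $G$ be the map of its exact composition, and let $\Gamma$ be the set of states that converge to unstable equilibria. Assumption 2 holds if:

- (H1) $G$ has finitely many equilibria, all hyperbolic and interior to $X$, and every trajectory converges to one of them;
- (H2) no nonconstant trajectory defined for all $k\in\mathbb Z$ converges in forward time to an unstable equilibrium;
- (H3) $\operatorname{dist}(G(x),\Gamma)\ge c_0\operatorname{dist}(x,\Gamma)$ for some $c_0>0$ and all $x\in X$.

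*Proof.* See Appendix A.4. $\square$

**Theorem 2.** Let Assumptions 1 and 2 hold.

- (i) There is $c>0$ such that every $M\ne0$ with $\|M\|^2\le c\min_i\mu_i$ is regular. In particular, $\alpha(\mu\mathbf 1)=0$ for all $\mu\in(0,c]$.
- (ii) If $\emptyset\ne\Gamma\ne X$, then $\alpha(0)\ge r$.

Near $\Gamma$, a simulator that copies the reading errors as well as it can may end up in the wrong basin. Our simulator instead follows a convex combination of the given trajectory and an exact trajectory in $\Gamma$. This saves slack at first order in $\|M\|$, while the nonlinearity costs only second order. Moving toward a strictly feasible point is the device behind the error bound of S. M. Robinson (1975) for convex inequalities. Here it has to be carried out causally and uniformly in time.

*Proof.* (i) Choose $K\ge1$ such that, for all words of length at most $m$ and all reading errors of norm at most $1$,

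$$\|\Phi_{\mathbf u}(x,\mathbf w)-\Phi_{\mathbf u}(y,\tilde{\mathbf w})\|\le K(\|x-y\|+\|\mathbf w-\tilde{\mathbf w}\|),\tag{4}$$

$$\|D_x\Phi_{\mathbf u}(x,\mathbf w)-D_x\Phi_{\mathbf u}(x,0)\|\le K\|\mathbf w\|.\tag{5}$$

Let $L'$ be a common Lipschitz constant of the derivatives of the $f_i$, and put $K'=L'(28K^3)^2$. Fix $c>0$ with

$$8Kc\le1,\qquad40K^2c\le r,\qquad2K'c\le1-L^x.$$

Write $\mu=\|M\|$ and $\underline\mu=\min_i\mu_i$. The hypothesis gives $0<\underline\mu\le\mu\le c$. Let $0<t\le\underline\mu/2$ and $\theta=2t/\underline\mu$, so that

$$(1-\theta)(\mu_i+t)\le\mu_i-t\quad\text{for all }i.\tag{6}$$

Let $x(k)$ be a trajectory of $S_{M+t}$ with inputs $u(k),v(k)$ and reading errors $w(k)$, so $\|w(k)\|\le2\mu$. We construct causally a trajectory $y(k)$ of $S_M$ with $\|x(k)-y(k)\|=O(t)$. The implied constants may depend on $M$, but not on $k$ or on the trajectory.

*Step 1: escape from $\Gamma$.* Put $\delta(k)=\operatorname{dist}(x(k),\Gamma)$. Let $\tau\ge0$ be the first multiple of $m$ with $\delta(\tau)>4K\mu$, and let $\tau=\infty$ if there is none. By (a) and (4),

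$$\delta(k+m)\ge2\min\{\delta(k),r\}-2K\mu.$$

When $\delta(k)>4K\mu$, the right side is at least $\frac32\min\{\delta(k),r\}$. Hence there is an integer $\ell$, independent of $t$ and of the trajectory, such that

$$\delta(\tau+jm)\ge r\quad\text{for all }j\ge\ell,\text{ if }\tau<\infty.\tag{7}$$

If $\tau=0$, set $y(0)=x(0)$ and go to Step 4.

*Step 2: a reference trajectory.* Let $\bar x(k)$ be a point of $\Gamma$ nearest to $x(k)$. Define $\zeta(0)=\bar x(0)$ and $\zeta(k+1)=G_{u(k)}(\zeta(k))$. Suppose that $k$ and $k+m$ are multiples of $m$ smaller than $\tau$, and let $\mathbf u$ be the input word between them. By (4),

$$\|\bar x(k+m)-G_{\mathbf u}(\bar x(k))\|\le4K\mu+K(4K\mu+2\mu)\le10K^2\mu.$$

By (b) and induction, $\|\bar x(k)-\zeta(k)\|\le20K^2\mu\le r/2$ at all multiples of $m$ smaller than $\tau$. At these times $\|x(k)-\zeta(k)\|\le24K^2\mu$. Using (4) for the following $m$ steps, we obtain, for all $k\le\tau$,

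$$\|x(k)-\zeta(k)\|\le26K^3\mu,\qquad\|v_i(k)-\zeta_{\mathcal N(i)}(k)\|\le28K^3\mu.\tag{8}$$

*Step 3: simulation before $\tau$.* Put $x^\theta(k)=(1-\theta)x(k)+\theta\zeta(k)$. Start from $y(0)=x^\theta(0)$ and, for $k<\tau$, use the internal inputs

$$\tilde v_i(k)=(1-\theta)v_i(k)+\theta\zeta_{\mathcal N(i)}(k)\in V_i.$$

A map $g$ with $L'$-Lipschitz derivative on a convex set satisfies

$$\|g((1-\theta)a+\theta b)-(1-\theta)g(a)-\theta g(b)\|\le L'\theta\|a-b\|^2.$$

Together with (8), this gives $\|f_i(x_i^\theta(k),u_i(k),\tilde v_i(k))-x_i^\theta(k+1)\|\le K'\theta\mu^2$. The state $y_i(k)$ receives the same internal input $\tilde v_i(k)$, so only the contraction of the component is needed to get

$$\|y(k+1)-x^\theta(k+1)\|\le L^x\|y(k)-x^\theta(k)\|+K'\theta\mu^2.$$

Hence, for $k\le\tau$,

$$\|y(k)-x^\theta(k)\|\le\frac{K'\theta\mu^2}{1-L^x}\le\frac{\theta\underline\mu}{2}=t.$$

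The reading error of $y$ at component $i$ equals $(1-\theta)w_i(k)+(x^\theta(k)-y(k))_{\mathcal N(i)}$. By (6), its norm is at most $\mu_i$, so these are transitions of $S_M$. Moreover, $\|x(k)-y(k)\|\le t+26K^3\mu\theta=O(t)$ for $k\le\tau$.

*Step 4: simulation after $\tau$.* For $k\ge\tau$, use the reading errors $(1-\theta)w(k)$, which are allowed by (6). They differ from $w(k)$ by at most $2\theta\mu$. Put $e(k)=\|x(k)-y(k)\|$. By (4), $e(k)=O(t)$ up to time $\tau+\ell m$. At that time and at all later multiples of $m$, (7), (b), (5) and (4) give

$$e(k+m)\le(\tfrac12+2K\mu)e(k)+2K\theta\mu\le\tfrac34e(k)+2K\theta\mu,$$

provided that $e(k)\le r/2$. For small $t$, induction shows that this proviso always holds and that $e(k)\le\max\{e(\tau+\ell m),8K\theta\mu\}=O(t)$. The intermediate times are covered by (4). By Proposition 1(a), $M$ is regular, and Proposition 3 gives $\alpha(M)=0$.

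(ii) Let $S_0\approx^\varepsilon T$ with $T$ finite, and take $Y$ from Proposition 1(b). Fix a constant input $u$ and put $F=G_u^m$. By (a), the $F$-orbit of any point outside $\Gamma$ eventually stays at distance at least $2r$ from $\Gamma$. Choose $k_0$ by which this has happened for all points of $Y\setminus\Gamma$.

Since $X$ is connected, there are points $x\notin\Gamma$ arbitrarily close to $\Gamma$. For them, $\operatorname{dist}(F^{k_0}(x),\Gamma)$ is arbitrarily small. If the point $y$ assigned to $x$ lies outside $\Gamma$, then $2\varepsilon\ge2r-\operatorname{dist}(F^{k_0}(x),\Gamma)$. If $y\in\Gamma$, its orbit stays in $\Gamma$, so $2\varepsilon\ge2r$. It follows that $\varepsilon\ge r$. $\square$

**Remark 3.** It matters that Definition 2 allows two different relations. If $\emptyset\ne\Gamma\ne X$ and $M$ is as in (i), a single relation that is a simulation in both directions between $S_M$ and a finite system has precision $\varepsilon\ge r/4$.

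To see this, let $Z$ be the set of states from which some trajectory of $S_M$ has $\tau=\infty$. It is closed, nonempty and different from $X$. Choose points $x^j\notin Z$ that converge to a point of $Z$ and are all related to the same abstract state. By compactness, $\tau$ is bounded over the trajectories from $x^1$. By (7), at some common multiple of $m$ they are all at distance at least $r$ from $\Gamma$. For large $j$, some trajectory from $x^j$ is within $r/2$ of $\Gamma$ at that time, and it must be matched from $x^1$ within $2\varepsilon$.

### 4.3 Saturated linear networks with one unstable mode

Assumption 2 requires the separatrix to be invariant under all inputs. We now let the inputs move it. Consider scalar components on $X_i=[-1,1]$,

$$x_i^+=\operatorname{sat}\Big(a_{ii}x_i+\sum_{j\ne i}a_{ij}v_{ij}+b_iu_i\Big),\qquad|a_{ii}|<1,$$

with finite sets $U_i\subset\mathbb R$, where $v_{ij}$ is the reading of $x_j$. They satisfy Assumption 1. Put $A=(a_{ij})$, $B=\operatorname{diag}(b_i)$ and $g_i=\sum_{j\ne i}|a_{ij}|$. Then $S_M$ is the system

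$$x^+=\operatorname{sat}(Ax+Bu+\xi),\qquad|\xi_i|\le\xi_i^*:=g_i\mu_i.$$

**Assumption 3.** $A=\lambda\mathbf 1p^\top+E$, where $\lambda>1$, $p$ is a positive probability vector, $E\mathbf 1=0$, $p^\top E=0$ and $\kappa:=\|E\|<1$.

Thus the weighted mean $z=p^\top x$ is unstable and disagreement between components is contracted. Note that $g_i>\lambda-1$. Put

$$z_*=\frac{1-\kappa}{4\lambda},\qquad h=\frac{(\lambda-1)z_*}{2}.$$

We call $M$ *admissible* if $\mu_i>0$ and $|b_iu_i|+g_i\mu_i<h$ for all $i$ and all $u_i\in U_i$.

Let $\beta(u)=p^\top Bu$. For an infinite input sequence $\mathbf u$, let

$$\pi(\mathbf u)=-\sum_{k\ge0}\lambda^{-k-1}\beta(u(k)).$$

This is the only initial value for which the recursion $z^+=\lambda z+\beta(u)$ stays bounded. Let $\mathcal C$ be the compact set of all values $\pi(\mathbf u)$, and define

$$s(M)=\frac{p^\top\xi^*}{\lambda-1},\qquad\mathcal D=\{\beta(u)-\beta(u'):u,u'\in\textstyle\prod_iU_i\},$$

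$$\Lambda=\mathcal C-\mathcal C=\Big\{\sum_{k\ge1}\lambda^{-k}d_k:d_k\in\mathcal D\Big\}.$$

Let $\Lambda_0$ be the countable set of differences of endpoints of the connected components of $\mathbb R\setminus\mathcal C$. Admissibility gives

$$\max_{c\in\mathcal C}|c|+s(M)<z_*/2.\tag{9}$$

**Lemma 1.** Let Assumption 3 hold, let $M$ be admissible, and let $x(k)$ be a trajectory of $S_M$ with mean $z(k)$.

- (a) If $|z(k)|\le z_*$, no coordinate saturates at step $k$, and $z(k+1)=\lambda z(k)+\beta(u(k))+p^\top\xi(k)$.
- (b) If $|z(k)|\ge z_*$, then $x(k')=\operatorname{sign}(z(k))\mathbf 1$ for all $k'\ge k+\ell_0$, where $\ell_0$ depends only on $\lambda$ and $\kappa$.
- (c) If $x(0)$ is a multiple of $\mathbf 1$ and $|z(k)|\le z_*/2$ for all $k$, then $\|x(k)\|<1/4$ for all $k$.

*Proof.* See Appendix A.5. $\square$

**Theorem 3.** Let Assumption 3 hold and let $M$ be admissible.

- (i) If $2s(M)\notin\Lambda$, then $M$ is regular, and hence $\alpha(M)=0$.
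- (ii) If $2s(M)\in\Lambda\setminus\Lambda_0$, then $\alpha(M)\ge3/8$.

*Proof.* Write $s=s(M)$.

(i) Since $\Lambda$ is closed, there is $\vartheta\in(0,1/2)$ such that $[2s_-,2s_+]\cap\Lambda=\emptyset$, where $s_\pm=(1\pm\vartheta)s$. Take $t>0$ so small that $M+t$ is admissible and

$$\bar s:=s(M+t)\le(1+\vartheta/2)s,\qquad\theta:=\frac{t}{\vartheta\min_i\mu_i}\le1.$$

Let $x(k)$ be a trajectory of $S_{M+t}$ with mean $z(k)$ and disturbances $\xi(k)$. Define

$$J(k)=\mathcal C\cap[z(k)-s_+,z(k)+s_+],$$

and let $\tau\le\infty$ be the first time at which $J(k)$ is empty. The distance between two points of $J(k)$ belongs to $\Lambda$ and is at most $2s_+$. It is therefore less than $2s_-$.

For $c'\in\mathcal C$, the point $c=(c'-\beta(u(k)))/\lambda$ also belongs to $\mathcal C$. Whenever $|z(k)|\le z_*$, Lemma 1(a) gives

$$\big|(z(k+1)-c')-\lambda(z(k)-c)\big|\le(\lambda-1)\bar s.\tag{10}$$

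By (9), this applies at every $k<\tau$.

*Step 1: a reference trajectory.* We construct causally numbers $\zeta(k)$, for $k<\tau$, that lie within $s_-$ of every point of $J(k)$ and satisfy

$$\zeta(k+1)=\lambda\zeta(k)+\beta(u(k))+\chi(k)\,p^\top\xi^*,\qquad|\chi(k)|\le1-\vartheta.\tag{11}$$

The bound on the diameter of $J(0)$ provides $\zeta(0)$. Suppose that $k+1<\tau$ and $c'\in J(k+1)$. By (10), $|z(k)-c|\le s_+$, so $c\in J(k)$. Thus

$$|c'-\lambda\zeta(k)-\beta(u(k))|=\lambda|c-\zeta(k)|\le\lambda s_-.$$

Consider the closed intervals of radius $s_-$ around the points of $J(k+1)$, together with the closed interval of radius $(\lambda-1)s_-$ around $\lambda\zeta(k)+\beta(u(k))$. We have shown that they intersect pairwise. By Helly's theorem on the line they have a common point, which we take as $\zeta(k+1)$. Set $\chi(k)=0$ whenever $k+1\ge\tau$.

*Step 2: simulation before $\tau$.* Start from $y(0)=(1-\theta)x(0)+\theta\zeta(0)\mathbf 1$, or from $y(0)=x(0)$ if $\tau=0$. At all times use

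$$\tilde\xi(k)=(1-\theta)\xi(k)+\theta\chi(k)\xi^*.$$

This defines a trajectory of $S_M$, because

$$|\tilde\xi_i(k)|\le g_i\big((1-\theta)(\mu_i+t)+\theta(1-\vartheta)\mu_i\big)\le g_i(\mu_i+t-\theta\vartheta\mu_i)\le g_i\mu_i.$$

Also, $\|\tilde\xi(k)-\xi(k)\|\le2\theta h$. For $k<\tau$, both $|z(k)|$ and $|\zeta(k)|$ are below $z_*$ by (9). By induction, using Lemma 1(a) and (11), neither trajectory saturates at these times, and $p^\top y(k)=(1-\theta)z(k)+\theta\zeta(k)$. Therefore

$$y(k+1)-x(k+1)=E(y(k)-x(k))+\lambda\theta(\zeta(k)-z(k))\mathbf 1+\tilde\xi(k)-\xi(k).$$

Since $\|E\|<1$, we get $\|y(k)-x(k)\|=O(t)$, uniformly for $k\le\tau$.

*Step 3: simulation after $\tau$.* Suppose that $\tau<\infty$. Then $\operatorname{dist}(z(\tau),\mathcal C)-\bar s\ge\vartheta s/2$. By (10), the quantity $\operatorname{dist}(z(k),\mathcal C)-\bar s$ grows by a factor of at least $\lambda$ at each later step with $|z(k)|\le z_*$. By Lemma 1(b), $x$ is absorbed at $\mathbf 1$ or $-\mathbf 1$ by time $\tau+\ell$, where $\ell$ is independent of $t$ and of the trajectory.

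The dynamics are Lipschitz, so the error remains $O(t)$ until time $\tau+\ell+\ell_0$. For small $t$, Lemma 1(b) applies to $y(\tau+\ell)$ with the same sign. The two trajectories thus coincide from time $\tau+\ell+\ell_0$ on. Proposition 1(a) completes the proof of (i).

(ii) Suppose that $S_M\approx^\varepsilon T$ with $T$ finite and $\varepsilon\le3/8$, and take $Y$ from Proposition 1(b). We claim that any two points $c^-\le c^+$ of $\mathcal C$ with $c^+-c^-\le2s$ lie together in one of the finitely many intervals

$$[p^\top y-s,\;p^\top y+s],\qquad y\in Y.\tag{12}$$

Write $c^\pm=\pi(\mathbf u^\pm)$ and $s'=(c^+-c^-)/2$. Let $c^\pm(k)\in\mathcal C$ be the value of $\pi$ on $\mathbf u^\pm$ shifted $k$ times. Start from $x(0)=\frac12(c^-+c^+)\mathbf 1$, and apply $\mathbf u^\pm$ with the constant disturbance $\pm(s'/s)\xi^*$. By (9) and Lemma 1(a), the two resulting trajectories have means

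$$z^\pm(k)=c^\pm(k)\mp s'.\tag{13}$$

By Lemma 1(c), their norms stay below $1/4$. Both are matched from one and the same $y\in Y$, by trajectories whose norms stay below $1$. By Lemma 1(b), the means of the matching trajectories stay in $(-z_*,z_*)$. Summing the recursion of Lemma 1(a) gives

$$|p^\top y-c^\pm|\le\sum_{k\ge0}\lambda^{-k-1}p^\top\xi^*=s,$$

which proves the claim.

Now write $2s=c^+-c^-$ with $c^\pm\in\mathcal C$. Since $s>0$, the map $\beta$ is not constant. Changing one late input then shows that $\mathcal C$ has no isolated points. Since $2s\notin\Lambda_0$, at least one of $c^\pm$ is a limit of points of $\mathcal C$ from both sides. Thus both are limits from a common side, say from the right, the other case being symmetric.

Choose $c_j^\pm\in\mathcal C$ with

$$0<c_j^+-c^+\le c_j^--c^-\to0.$$

For large $j$ we have $0<c_j^+-c_j^-\le2s$, so one of the intervals (12) contains infinitely many of these pairs. That interval is closed and has length $2s$, so it equals $[c^-,c^+]$. But then it contains no $c_j^+$, a contradiction. $\square$

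The number of distinct input differences along the unstable mode gives a threshold.

**Corollary 1.** Let Assumption 3 hold, and suppose that admissible slacks exist.

- (i) If $\lambda>|\mathcal D|$, the regular slacks contain an open subset of full measure of the admissible slacks.
- (ii) There is a set of Hausdorff dimension zero, depending only on $\mathcal D$, with the following property. If $\lambda\in(1,|\mathcal D|)$ lies outside it, then every neighbourhood of $0$ contains a set of admissible slacks of positive measure on which $\alpha\ge3/8$.

*Proof.* The map $M\mapsto s(M)$ is linear with positive coefficients. The compact set $\Lambda$ is covered by $|\mathcal D|^k$ intervals of length $O(\lambda^{-k})$. It is thus null when $\lambda>|\mathcal D|$, and Theorem 3(i) gives (i).

For (ii) we use Theorem 1.2 of Shmerkin (2014). It implies that, for a fixed finite set $\mathcal D$ and all $\lambda\in(1,|\mathcal D|)$ outside a set of Hausdorff dimension zero, the law of $\sum_k\lambda^{-k}d_k$ with independent uniform digits $d_k\in\mathcal D$ is absolutely continuous. For these $\lambda$, the set $\Lambda$ has positive measure. Since $\Lambda=-\Lambda$ and $\Lambda/\lambda\subseteq\Lambda$, so does $\Lambda\cap(0,\epsilon)$ for every $\epsilon>0$. Now apply Theorem 3(ii). $\square$

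**Remark 4.** Differences of Cantor sets play an analogous role in homoclinic bifurcations, where they describe the parameters of tangency (Palis and Takens, 1993). Here they describe the slacks at which two input sequences first become able to avoid absorption from a common state.

## 5. Case studies: a latch and a five-cell network

### 5.1 A bistable latch

Consider two components on $[-2,2]$ that read each other:

$$x_i^+=\tfrac12x_i+\tanh v_i,\qquad i=1,2.$$

Assumption 1 holds with $L^x=1/2$ and $L^v=1$. By the mean value theorem, the exact composition satisfies

$$x_1^+-x_2^+=(\tfrac12-\varphi)(x_1-x_2),\qquad x_1^++x_2^+=(\tfrac12+\psi)(x_1+x_2),$$

where $\varphi,\psi\in(0,1]$ depend on the state and tend to $1$ at the origin. Thus all limit points, and all trajectories defined on $\mathbb Z$, lie on the diagonal.

There are three equilibria. The origin has eigenvalues $3/2$ and $-1/2$. The other two are $\pm x^*\mathbf 1$, where $x^*=2\tanh x^*>0$. They are hyperbolic and stable because $\tanh'(x^*)<1/2$, and they attract all nonzero points of the diagonal.

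Points of the antidiagonal converge to the origin. No other point does, because $|x_1+x_2|$ remains nonzero and grows near the origin. Every other trajectory therefore has a nonzero limit point on the diagonal and converges to $\pm x^*\mathbf 1$. Hence (H1)–(H3) hold, with $\Gamma$ the antidiagonal and $c_0=1/2$.

By Theorem 2, the exactly composed latch has no finite abstraction below a fixed precision. For each sufficiently small uniform slack $\mu>0$, composing two scalar grids of $O(1/\varepsilon)$ points gives an $\varepsilon$-bisimilar abstraction. This includes precisions $\varepsilon$ far smaller than $\mu$.

### 5.2 A five-cell network with a binary input

Consider

$$x_i^+=\operatorname{sat}\Big(\frac\lambda5\Big(x_i+\sum_{j\ne i}v_{ij}\Big)+b_iu_i\Big),\qquad i=1,\dots,5,$$

with $0<\lambda<5$, $u_1\in\{0,1\}$, $b_1=b=1/50$, and $b_i=0$ for $i>1$. Take $M=\mu\mathbf 1$ with $0<\mu<\mu_*:=b/(8\lambda)$.

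For $\lambda<1$ the network is a contraction, and rescaling the disturbances shows that every such $M$ is regular. For $\lambda\ge5/4$, Assumption 3 holds with $p=\mathbf 1/5$ and $E=0$. The slack is admissible, since $b+4\lambda\mu/5<1.1\,b<1/40\le h$. We have

$$\mathcal D=\{0,\pm b/5\},\qquad2s(M)=(\mu/\mu_*)\max\Lambda.$$

The set $\mathcal C$ is an interval for $\lambda\le2$. The set $\Lambda$ is an interval for $\lambda\le3$ and a Cantor set for $\lambda>3$. Theorem 3 gives the last three rows of the following table.

| Loop gain | Slacks $\mu\in(0,\mu_*)$ with finite abstractions of every precision |
|---|---|
| $0<\lambda<1$ | all |
| $5/4\le\lambda\le2$ | none |
| $2<\lambda\le3$ | at most countably many |
| $3<\lambda<5$ | all outside a Cantor set of dimension $\log3/\log\lambda$, and at most countably many inside it |

Increasing the gain first destroys precise abstractions and then restores them. For instance, when $\lambda=4$, the set $5\Lambda/b$ has the gap $(1/12,1/6)$, so every $\mu\in(b/128,b/64)$ is regular.

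The same network shows that Theorem 1 is sharp.

**Proposition 5.** For $\lambda=2$ and $0<\mu<\mu_*$, we have $\omega(\mu\mathbf 1)=2$ and $\alpha(\mu\mathbf 1)\le1$. For all but countably many such $\mu$, $\alpha(\mu\mathbf 1)=1$.

*Proof.* A single state with output $0$ and a loop for each input gives $\alpha\le1$. Since $X$ has diameter $2$, we have $\omega\le2$. By Theorem 1, it remains to show that $S_M$ cannot simulate $S_{M+t}$ with precision below $2$ when $\mu<\mu+t<\mu_*$.

Here $\mathcal C=[-b/5,0]$, and $\bar s=s(M+t)$ satisfies $s(M)<\bar s<b/10$. Choose $c^\pm=\pi(\mathbf u^\pm)\in\mathcal C$ with $c^+-c^-=2\bar s$, neither being a dyadic multiple of $b/5$. Then all shifts $c^\pm(k)$ lie in the interior of $\mathcal C$. Start $S_{M+t}$ at $\frac12(c^-+c^+)\mathbf 1$, and let $\tilde z(k)$ be the mean of a simulating trajectory of $S_M$.

Suppose that $\tilde z(0)\ge z(0)$. Apply $\mathbf u^-$ with the most negative disturbance, so that $z(k)=c^-(k)+\bar s$ as in (13). The quantity $\tilde z(k)-c^-(k)-s(M)$ is initially positive, and it at least doubles at each step with $|\tilde z(k)|\le z_*$. By Lemma 1, the simulator is absorbed at $\mathbf 1$. Once this has happened, switch to the constant input $u_1=0$ and keep the same disturbance. The negative number $z(k)-\bar s$ now doubles at each step until $z(k)\le-z_*$, so $x$ is absorbed at $-\mathbf 1$. The error is then $2$.

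If $\tilde z(0)\le z(0)$, use $\mathbf u^+$, the most positive disturbance, and finally $u_1=1$. The same argument applies with the signs reversed. $\square$

## 6. Conclusion

We have related the finite abstractions of an approximate composition to its dependence on the slack. When the components have finite abstractions of every precision, composing them is optimal in the limit within a sharp factor of two, for almost every slack. For two classes of unstable networks, we showed that suitable positive slacks give abstractions of every precision, in the sense of mutual approximate simulation and with the optimal order of states.

The results do not characterize networks with connections between saddles, or networks in which inputs drive several unstable modes. Theorem 3 also leaves the countable set $\Lambda_0$ undecided.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

(a) Let $\mathcal R$ consist of all pairs $(x(k),y(k))$ produced by the rule. Conditions (i) and (ii) of Definition 2 are immediate. For (iii), extend a finite trajectory that produces the pair by the given transition, and apply the rule. By causality, the earlier states of $y$ do not change.

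(b) For each initial state of $T$, choose one initial state of $S$ that simulates it, and let $Y$ be the set of chosen states. Given $x$, take an initial state of $T$ that simulates $x$, and the corresponding $y\in Y$. Transfer each trajectory through the two relations. $\square$

### A.2 Proof of Proposition 2

The identity relation proves the first assertion. For the second, take the product of the component relations. If $v_i$ is used in a transition of $S_M$ from $x$, and $\hat v_i$ matches it from a related state $\hat x$, then

$$\|\hat v_i-\hat H(\hat x)_{\mathcal N(i)}\|\le\|\hat v_i-v_i\|+\|v_i-H(x)_{\mathcal N(i)}\|+\|H(x)-\hat H(\hat x)\|\le\mu_i+2\eta.$$

The matching component transitions therefore form a transition of $\hat S_{M+2\eta}$. Applying this in both directions gives $S_M\preccurlyeq^\eta\hat S_{M+2\eta}\preccurlyeq^\eta S_{M+4\eta}$, and (2) follows. $\square$

### A.3 Proof of Proposition 3

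We use the usual grid construction (Pola et al., 2008). Put $\delta=(1-L^x)\eta/(1+L^v)$. Choose finite $\delta$-nets $\hat X_i\subset X_i$ and $\hat V_i\subset V_i$, with $|\hat X_i|=O(\delta^{-n_i})$. Let all states be initial, and let the successor under $(u,\hat v)$ be a point of $\hat X_i$ nearest to $f_i(\hat x,u,\hat v)$. Since

$$L^x\eta+L^v\delta+\delta=\eta,$$

the relation $\|x-\hat x\|\le\eta$ is an $(\eta,\eta)$-simulation in both directions. The last assertion follows from (2). $\square$

### A.4 Proof of Proposition 4

The basins of the stable equilibria are open in $X$. Thus $\Gamma$ is compact, and $G(\Gamma)\subseteq\Gamma$. On a compact set disjoint from $\Gamma$, trajectories approach the stable equilibria uniformly, so $\|DG^m\|\to0$ uniformly there. This settles the case $\Gamma=\emptyset$, and we now assume $\Gamma\ne\emptyset$.

By compactness, $G$ maps $\bigcap_kG^k(\Gamma)$ onto itself. Each point of this set therefore lies on a trajectory in $\Gamma$ defined on $\mathbb Z$. By (H2), the set consists exactly of the unstable equilibria. Hence every neighbourhood of these equilibria contains $G^k(\Gamma)$ for all large $k$.

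We use the stable manifold theorem for a hyperbolic fixed point $q$ of a $C^1$ map (C. Robinson, 1999, Section 5.10). It states that the points whose forward orbits remain in a suitable small neighbourhood $O_q$ form a forward invariant $C^1$ manifold $W_q$, tangent at $q$ to the stable subspace. Take the $O_q$ so small that $G(O_q)\cap O_{q'}=\emptyset$ for $q\ne q'$.

Choose $C^1$ coordinates $(x^s,x^u)$ that straighten $W_q$ to $\{x^u=0\}$, and norms adapted to $DG(q)$. Near $q$, the derivative of $G$ is close to $DG(q)$, and the unstable coordinate of $G$ vanishes on $W_q$. So, near $q$, the map $G$ contracts $W_q$ and multiplies $\|x^u\|$ by at least some $\sigma>1$.

Choose $k_0$ such that $G^k(\Gamma)\subset\bigcup_qO_q$ for all $k\ge k_0$. Then $G^{k_0}(\Gamma)\subset\bigcup_qW_q$. A point of $\Gamma$ close enough to $q$ stays in $O_q$ for the first $k_0$ steps, and hence forever. Thus $\Gamma$ coincides with $W_q$ in a smaller neighbourhood of $q$. Increase $k_0$ so that $G^{k_0}(\Gamma)$ lies in these smaller neighbourhoods.

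Apply (H3) for the first $k_0$ steps and the local expansion afterwards. This gives $c_1>0$ such that, for each $k$ and all $x$ sufficiently close to $\Gamma$ (depending on $k$),

$$\operatorname{dist}(G^{k_0+k}(x),\Gamma)\ge c_1\sigma^k\operatorname{dist}(x,\Gamma).$$

Fix $k$ with $c_1\sigma^k\ge2$, and put $m_1=k_0+k$. Outside the corresponding neighbourhood of $\Gamma$, (H3) bounds $\operatorname{dist}(G^{m_1}(x),\Gamma)$ below by a positive constant. Condition (a) of Assumption 2 thus holds for $m_1$ and all sufficiently small $r$. By iteration, it holds with the same $r$ for every multiple of $m_1$.

The sets $\Gamma\cap G^{-k_0}(O_q)$ partition $\Gamma$ into finitely many compact pieces. On each piece, the Lipschitz constant of $G^m$ tends to zero. Fix $r$ smaller than the distances between the pieces. For large $m$, condition (b) then holds on $\Gamma$.

If $\operatorname{dist}(x,\Gamma)\ge r$ and $\|x-y\|\le r/2$, the segment from $x$ to $y$ lies in the compact set $\{\operatorname{dist}(\cdot,\Gamma)\ge r/2\}$. There $\|DG^m\|\le1/2$ for large $m$. A large multiple of $m_1$ therefore satisfies both conditions. $\square$

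### A.5 Proof of Lemma 1

Write $x(k+1)=\operatorname{sat}(\lambda z(k)\mathbf 1+e(k))$, where $e(k)=Ex(k)+Bu(k)+\xi(k)$. Then

$$\|e(k)\|\le\kappa+h,\qquad|p^\top e(k)|\le h,\qquad h\le(1-\kappa)/8.$$

The state $x(k+1)$ is within $\|e(k)\|$ of the vector $\operatorname{sat}(\lambda z(k))\mathbf 1$, which $E$ annihilates. Hence

$$\|e(k+1)\|\le\kappa\|e(k)\|+h.\tag{A.1}$$

Put $\gamma=h/(1-\kappa)=(\lambda-1)/(8\lambda)$.

(a) We have $\lambda z_*+\kappa+h\le\kappa+\frac38(1-\kappa)<1$, so no coordinate saturates. Multiplying by $p^\top$ gives the recursion.

(b) By symmetry, suppose that $z(k)\ge z_*$. Put $c=\min\{\lambda z(k),1-\|e(k)\|\}\ge0$. The vector $c\mathbf 1+e(k)$ lies in $X$, and $\operatorname{sat}$ is monotone, so $x(k+1)\ge c\mathbf 1+e(k)$. Since $(\lambda-1)z_*=2h$, it follows that

$$z(k+1)\ge\min\{z(k)+h,\;1-\|e(k)\|-h\}.$$

The second term is at least $\frac34(1-\kappa)\ge z_*$, so the mean stays at or above $z_*$. By (A.1), after a bounded number of steps $\|e\|\le2\gamma$ holds permanently. After a further bounded number of steps, $z\ge1-3\gamma$ holds permanently. From then on, every coordinate before saturation is at least

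$$\lambda(1-3\gamma)-2\gamma\ge\lambda-\tfrac58(\lambda-1)>1,$$

so the state equals $\mathbf 1$.

(c) Here $\|e(0)\|\le h$, so (A.1) gives $\|e(k)\|\le\gamma<1/8$ for all $k$. Hence $\|x(k+1)\|\le\lambda z_*/2+\gamma<1/4$. Also $\|x(0)\|=|z(0)|<1/4$. $\square$
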